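\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\tree}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\search}{\textnormal{\textsc{Search}}}

\title{Frugal Tree Search without Training:\\ Competing with Exponentially Many Configurations at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The size of a branch-and-bound tree can change exponentially with the solver's configuration. Known worst-case guarantees for choosing among $k$ configurations pay $k$ times the cost of the best one, and for black-box algorithms this is unavoidable. We show that tree search escapes this barrier. Let $\OPT$ be the size of the smallest tree that any configuration builds on a given instance with $n$ binary variables. We give an exact randomized solver that uses no training data and has expected cost $O(n/\log \OPT)\cdot \OPT$ whenever $\OPT\ge 2^{C\sqrt{n\log(kn)}}$, for an absolute constant $C$. The factor does not depend on $k$: when trees are exponentially large, exponentially many configurations can be matched at a constant times the price of one. If only search nodes are counted, the guarantee extends to trees of polynomial size and to infinite parameter spaces. In a query model the factor is optimal, even for solvers that are first trained for almost $k\cdot \OPT$ steps. Our results apply whenever the decisions made at a node depend only on the path to that node.
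\end{abstract}

\section{Introduction}
Exact solvers for integer programs are built on tree search, and a good branching rule can make the tree exponentially smaller. Which rule is good depends on the instance. The obvious way to find out is to try the candidates, but this can cost far more than it saves. In this work, we ask how much a solver must pay for not knowing its best configuration.

One line of research answers this question by running configurations under time limits. For $k$ configurations, \citet{KLL17} and \citet{WGS18,WGS19} learn a nearly optimal one from sample instances. Their training time is proportional to $k\cdot\OPT$, where $\OPT$ is the cost of the best configuration, and this product is necessary for black-box algorithms \citep{KLL17}. \citet{BSV20} extend the approach to infinite parameter spaces, with branch-and-bound as their main application. They start from the premise that a learner has to spend the resources it wants to measure. They also stress that good parameters may occupy tiny pockets, so a random sample of candidates may have to be enormous. Finally, all of these guarantees cap the hardest instances, because a configuration can fail on instances too rare to be sampled.

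A second line of research looks inside the search tree. It samples paths or subproblems of the instance at hand, estimates each configuration's cost, and continues with the winner \citep{K75,LL98,KSTW06,PRS16,WBN25}. These methods are effective in experiments. In the worst case, however, almost all of a tree can hang below a single node that no sample finds. Picking a good configuration then still takes $\Omega(k\cdot \OPT)$ steps (Example~\ref{ex:trap}).

We show that matching the best configuration is much easier than picking it. Our solver lets its estimates be wrong, and ensures that each error leaves only a small, simply described part of the search space unresolved.

At a high level, the solver keeps a set $U$ of unresolved assignments and works in rounds. In each round it cuts every configuration's tree into subtrees, each containing a tiny share of $U$. It runs a random $1/k$ fraction of these subtrees under a cap, so testing all $k$ configurations costs about as much as one full run. It then runs the winner on all of its subtrees under the same cap. Only a few subtrees can reach the cap, and the assignments of $U$ inside them form the next set $U$. This set shrinks by a factor of about $\sqrt{\OPT}$ per round, so it is empty after $O(n/\log\OPT)$ rounds.

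\begin{theorem}[Informal]
Let $\OPT$ be the smallest tree size of any of $k$ configurations on a given instance with $n$ binary variables.
\begin{enumerate}
\item An exact solver with no training has expected cost $O(n/\log\OPT)\cdot\OPT$, including its bookkeeping, whenever $\OPT\ge 2^{C\sqrt{n\log(kn)}}$. In particular, if $\OPT\ge 2^{\beta n}$, it matches $2^{\beta^2n/12}$ configurations at cost $O(\OPT/\beta)$.
\item If only search nodes are counted, it suffices that $\OPT\ge \mathrm{poly}(k,n)$. The parameter space may then be infinite, with $k$ essentially replaced by the cost of following one assignment down all of the trees.
\item In a query model, the factor $n/\log\OPT$ is optimal. For trees of exponential size it remains optimal after $o(k\cdot\OPT/\log k)$ steps of training.
\end{enumerate}
\end{theorem}

The upper bounds hold instance by instance. They therefore bound the \emph{uncapped} expected cost under every distribution (Section~\ref{sec:comparison}).

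\section{Problem definition}\label{sec:def}
An instance $j$ has an objective $f:\{0,1\}^n\to\mathbb{R}\cup\{-\infty\}$, where $-\infty$ marks infeasible assignments. Let $f^*=\max f$. A solver is \emph{exact} if, with probability one, it returns a maximizer or correctly reports that $f^*=-\infty$. We write $\log$ for the base-two logarithm.

On this instance, each configuration $\rho\in\cP$ determines a binary tree $\tree_\rho$. Every node $v$ has a subcube $C_v\subseteq\{0,1\}^n$, and the root has the whole cube. An internal node splits its subcube on a free variable and carries a real \emph{bound} $b(v)\ge\max_{x\in C_v}f(x)$. A leaf is \emph{solved}: it provides a maximizer of $f$ over $C_v$ or reports that $C_v$ is infeasible. Taking minima along paths, we may assume that bounds never increase from parent to child. Thus $\tree_\rho$ is the tree the configuration would build if it never pruned by bound.

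The solver sees these trees only by exploring them. A revealed internal node that has not been branched on is \emph{open}. One \emph{branching} reveals the two children of an open node. We also charge one branching for revealing a root.

\begin{definition}[Critical nodes and loss]
A node $v$ is \emph{critical} if it is internal and $b(v)\ge f^*$. The loss $\ell(\rho,j)$ is the number of critical nodes of $\tree_\rho$, and $\OPT(j)=\min_{\rho\in\cP}\ell(\rho,j)$.
\end{definition}

Suppose no internal node has bound exactly $f^*$, as is always the case for infeasible instances. Then branch-and-bound with best-bound node selection branches on exactly the critical nodes, and every other node selection policy branches on at least these. So $\ell$ is the usual tree size, counted in internal nodes. With ties, a lucky run can find an optimal solution and stop before visiting every critical node. We do not compete with such runs.

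The following example shows why sampling alone cannot give the guarantee we want.

\begin{example}\label{ex:trap}
Let $n=3h$ and $f\equiv-\infty$. Each of $k$ trees is complete to depth $h$. In one tree, chosen at random, all nodes at depth $h$ are leaves. In each other tree, one random node at depth $h$ continues into a complete subtree of depth $2h$. Then $\OPT(j)=2^h-1$, while every other configuration has loss at least $2^{2h}$. With $k2^h/32$ branchings, no procedure names the good configuration with probability above $1/4+1/k$. We verify this in Appendix~\ref{app:lower}.
\end{example}

\subsection{Example applications}
\paragraph{Integer programming.} For a mixed integer program, $f(x)$ is the best objective value with the binary variables fixed to $x$. The bound comes from the LP relaxation, and a node is a leaf when its relaxation is infeasible or integral. The model includes every path-wise scoring rule in the sense of \citet{BDSV18}. Examples are strong branching with any mixing parameter, the most-fractional rule, and learned policies that read the current subproblem. Configurations may also use different cuts or relaxations.

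\paragraph{Refuting formulas.} For an unsatisfiable formula, $\tree_\rho$ is the DPLL tree of a branching heuristic. A randomized heuristic fits the model once its seed is made part of $\rho$.

\medskip
The model excludes rules that carry information between subtrees, such as continually updated pseudocosts and clause learning.

\section{Capped search over disjoint subtrees}\label{sec:search}
The solver does not know $f^*$, so it cannot tell which nodes are critical. In this section we show that comparing bounds is enough.

Let $S$ be a set of revealed internal nodes of one tree, with disjoint subcubes. The procedure $\search(S,s,N)$ has a \emph{cap} $s$ and a \emph{budget} $N$, both positive integers. It starts with the nodes of $S$ open and everything below them unexplored. An open node in the subtree of $v\in S$ is \emph{eligible} if that subtree has received fewer than $s$ branchings during this call. The procedure repeatedly branches on an eligible node of largest bound, until it has made $N$ branchings or no node is eligible. It returns the largest bound of a node that is still eligible, or $-\infty$ if there is none. A node $v\in S$ \emph{times out} if its subtree received $s$ branchings.

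\begin{definition}[Harmless value]
A value $\theta$ is \emph{harmless} if $\theta<f^*$ or $\theta=-\infty$.
\end{definition}

Any value below a harmless value is harmless, and so is the maximum of two harmless values. Let $c_v$ be the number of critical nodes in the subtree of $v$.

\begin{lemma}\label{lem:search}
At most $N/s$ nodes of $S$ time out. The value returned by $\search(S,s,N)$ is harmless if and only if $\sum_{v\in S}\min\{c_v,s\}\le N$.
\end{lemma}

\begin{proof}
The first claim is immediate. For the second, the parent of a critical node is critical, and critical nodes have larger bounds than all other internal nodes. So while some eligible node is critical, the procedure branches only on critical nodes. Once no eligible node is critical, none ever is again. During the first phase, the subtree of $v$ contains an eligible critical node exactly when it has received fewer than $\min\{c_v,s\}$ branchings. Completing this phase therefore takes exactly $\sum_{v\in S}\min\{c_v,s\}$ branchings. The returned value is harmless exactly when the phase has been completed.
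\end{proof}

\section{Our main result: A solver that competes with every configuration}\label{sec:main}
Let $|\cP|=k$, and define
\[\lambda=\lceil 3\ln(4kn)\rceil,\qquad \kappa=\log(4k\lambda n),\qquad T_0=2^{2\sqrt{n\kappa}+4\kappa},\qquad \Phi(T)=T\left(1+\frac{n}{\log T}\right).\]
Note that $\lambda\ge5$ and $\kappa=O(\log (2kn))$.

\begin{algorithm}[t]
\caption{Solver that competes with $k$ configurations}\label{alg:main}
\begin{algorithmic}[1]
\For{$s=s_0,2s_0,4s_0,\dots$, where $s_0=\lceil T_0/(k\lambda)\rceil$}
\State Set $T\gets k\lambda s$, $B\gets 5k\lambda\lceil\sqrt T\rceil$, $U\gets\{0,1\}^n$, and $\theta\gets-\infty$.
\While{$U\neq\emptyset$}
\For{$\rho\in\cP$}
\State From the root of $\tree_\rho$, branch on every internal node $v$ with $|C_v\cap U|>|U|/B$.\label{step:top}
\State Let $F_\rho$ be the set of nodes that Step~\ref{step:top} leaves open.
\State Form $S_\rho$ by keeping each node of $F_\rho$ independently with probability $1/k$.
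\State Set $\theta_\rho\gets\search(S_\rho,s,2T/k)$.\label{step:test}
\EndFor
\State Choose $\hat\rho$ minimizing $\theta_\rho$, and set $\theta\gets\max\{\theta,\search(F_{\hat\rho},s,4T)\}$.\label{step:run}
\State Set $U\gets U\cap\bigcup\{C_v: v\in F_{\hat\rho}\text{ timed out in Step~\ref{step:run}}\}$.\label{step:update}
\EndWhile
\State Let $\hat f$ be the best objective value at a revealed leaf, or $-\infty$ if none is feasible.
\State \textbf{if} $\hat f\ge\theta$ \textbf{then return} that solution, or ``infeasible'' when $\hat f=-\infty$.\label{step:return}
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{High-level description of algorithm.}
We call an iteration of the outer loop of Algorithm~\ref{alg:main} an \emph{attempt}, and an iteration of the while loop a \emph{round}. Each attempt guesses that $\OPT(j)\le T$. The nodes of $F_\rho$ play the role of training instances for $\rho$, and Step~\ref{step:test} tests their total capped cost on a sample. The cap makes this test reliable. The subtrees that exceed the cap are passed to the next round.

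It would be too expensive to solve the leftover subtrees separately, since each might cost as much as the whole instance. Instead, the next round starts again from the roots and uses $U$ only to decide where to cut the trees. The best configuration thus remains a candidate of cost at most $\OPT(j)$ in every round, and the costs of the rounds add up rather than multiply.

\paragraph{Algorithm analysis.}
We count a comparison of two bounds or a biased coin flip as one operation.

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} is exact. On every instance $j$, with $M=\max\{\OPT(j),T_0\}$:
\begin{enumerate}
\item its expected number of branchings is $O(\Phi(M))=O\big(M+nM/\log M\big)$, and
\item its expected number of other operations is $O(n\cdot\Phi(M))$.
\end{enumerate}
The hidden constants are absolute.
\end{theorem}

Writing down a subproblem already takes order $n$ operations, so Part 2 says that the bookkeeping costs no more than the branchings.

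\begin{proof}
We use three lemmas, proved below. By Lemma~\ref{lem:rounds}, an attempt has at most $\lceil 2n/\log T\rceil$ rounds, each with at most $7T$ branchings and $O(nT)$ other operations. It therefore makes at most $14\Phi(T)$ branchings. By Lemma~\ref{lem:correct}, any answer the algorithm returns is correct. By Lemmas~\ref{lem:correct} and~\ref{lem:success}, an attempt with $T\ge\OPT(j)$ returns with probability at least $3/4$, whatever happened in earlier attempts.

Let $T^*$ be the first value of $T$ that is at least $M$. The initial value lies in $[T_0,2T_0)$, so $T^*<2M$. For $T\ge8$, the function $\Phi$ is increasing and $\frac32\Phi(T)\le\Phi(2T)\le2\Phi(T)$. The attempt with $T=2^iT^*$ is reached with probability at most $4^{-i}$. Hence the expected number of branchings is at most
\[14\Phi(T^*)\left(\sum_{i\ge0}(2/3)^i+\sum_{i\ge1}2^i4^{-i}\right)=56\Phi(T^*)\le112\Phi(M).\]
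The same sum bounds the other operations.
\end{proof}

\paragraph{Cost of an attempt.}
The first lemma holds for every outcome of the random choices.

\begin{lemma}\label{lem:rounds}
An attempt has at most $r=\lceil 2n/\log T\rceil\le n$ rounds. Each round makes at most $7T$ branchings and $O(nT)$ other operations.
\end{lemma}

\begin{proof}
At most $4T/s=4k\lambda$ nodes time out in Step~\ref{step:run}, and each contains at most $|U|/B$ points of $U$. So a round multiplies $|U|$ by at most $4k\lambda/B<T^{-1/2}$. After $r$ rounds we have $|U|<2^nT^{-r/2}\le1$, so $U$ is empty.

Let $t=\log T$. Since $t\ge2\sqrt{n\kappa}+4\kappa$, we have $t(t-4\kappa)\ge4n\kappa$. This gives $(r+1)\kappa\le(2n/t+2)\kappa\le t/2$, that is,
\begin{equation}\label{eq:key}
2^{(r+1)\kappa}\le\sqrt T.
\end{equation}

Nodes of equal depth in one tree have disjoint subcubes. Step~\ref{step:top} therefore branches on fewer than $B$ nodes at each depth $0,\dots,n-1$. Over all configurations, and counting the roots, it makes at most $knB$ branchings and reveals at most
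\[2knB\le20k^2\lambda n\sqrt T\le2^{2\kappa}\sqrt T\le T\]
nodes. The $k$ calls in Step~\ref{step:test} make at most $2T$ branchings in total, and Step~\ref{step:run} makes at most $4T$. The round thus makes at most $7T$ branchings.

We store $U$ as a list of disjoint subcubes. Step~\ref{step:update} intersects each listed subcube with at most $4k\lambda\le2^\kappa$ disjoint subcubes. So at the start of any round the list has at most $2^{(r-1)\kappa}$ entries, and the update takes at most $2^{r\kappa}\le T$ intersections. We compute $|C_v\cap U|$ by one pass through the list. By Inequality~\eqref{eq:key}, doing so for all nodes revealed in Step~\ref{step:top} takes at most
\[2^{2\kappa}\sqrt T\cdot2^{(r-1)\kappa}\le T\]
intersections. Intersecting two subcubes and adding the size of the result to a counter takes $O(n)$ operations.

Finally, we implement $\search$ with a heap, discarding ineligible nodes when they reach the top. The heap has at most $2^n$ entries, so each revealed node costs $O(n)$ operations.
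\end{proof}

\paragraph{Correctness of the output.}
The pieces of different trees explored in an attempt together cover the cube.

\begin{lemma}\label{lem:correct}
At the end of an attempt, if $\hat f\ge\theta$, then $\hat f=f^*$. Moreover, if $\theta$ is harmless, then $\hat f\ge\theta$.
\end{lemma}

\begin{proof}
Fix $x\in\{0,1\}^n$ and consider the round that removes $x$ from $U$. Follow $x$ down $\tree_{\hat\rho}$ through the nodes branched on in Steps~\ref{step:top} and~\ref{step:run}. The path ends at a revealed leaf or at an open node $w$ in the subtree of some $v\in F_{\hat\rho}$. In the first case, $f(x)\le\hat f$. In the second case, $v$ did not time out, because $x$ was removed. So $w$ was still eligible when $\search$ ended, and $f(x)\le b(w)\le\theta$. Therefore
\[\hat f\le f^*\le\max\{\hat f,\theta\}.\]
The first claim follows. If $\theta<f^*$, the same inequality gives $\hat f=f^*>\theta$. If $\theta=-\infty$, then $\hat f\ge\theta$ trivially.
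\end{proof}

\paragraph{Probability that an attempt succeeds.}
The selected configuration may have an enormous tree. We only need its capped cost to be small.

\begin{lemma}\label{lem:success}
If $T\ge\OPT(j)$, then with probability at least $3/4$, the value $\theta$ is harmless at the end of the attempt.
\end{lemma}

\begin{proof}
Fix a round and condition on everything before it. This determines $U$ and the sets $F_\rho$. Define
\[G_\rho=\sum_{v\in F_\rho}\min\{c_v,s\}\qquad\text{and}\qquad Y_\rho=\frac1s\sum_{v\in S_\rho}\min\{c_v,s\}.\]
Then $Y_\rho$ is a sum of independent $[0,1]$-valued variables, and its mean is $G_\rho/(ks)=\lambda G_\rho/T$. Since $2T/k=2\lambda s$, Lemma~\ref{lem:search} shows that $\theta_\rho$ is harmless if and only if $Y_\rho\le2\lambda$.

Let $\rho^*$ be an optimal configuration. The subtrees at $F_{\rho^*}$ are disjoint, so $G_{\rho^*}\le\OPT(j)\le T$. By Lemma~\ref{lem:chernoff} and a union bound, the following hold except with probability $ke^{-\lambda/3}\le1/(4n)$:
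\begin{enumerate}
\item $Y_{\rho^*}\le2\lambda$, and
\item $Y_\rho>2\lambda$ for every $\rho$ with $G_\rho>4T$.
\end{enumerate}
By the first condition, $\theta_{\rho^*}$ is harmless, and hence so is $\theta_{\hat\rho}\le\theta_{\rho^*}$. By the second, $G_{\hat\rho}\le4T$. Lemma~\ref{lem:search} then shows that the call in Step~\ref{step:run} returns a harmless value. A union bound over the at most $n$ rounds completes the proof.
\end{proof}

\begin{cor}\label{cor:constant}
Fix $\beta\in(0,1)$. If $n$ is sufficiently large and $k\le2^{\beta^2n/12}$, then Algorithm~\ref{alg:main} makes $O(\max\{\OPT(j),2^{\beta n}\}/\beta)$ branchings in expectation.
\end{cor}

\begin{proof}
Here $\kappa\le\beta^2n/12+O(\log n)$, so $\log T_0\le(\beta/\sqrt3+\beta^2/3+o(1))n\le\beta n$. Moreover, $\Phi(T)\le2T/\beta$ for all $T\ge2^{\beta n}$.
\end{proof}

\section{Small trees and infinite parameter spaces}\label{sec:infinite}
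We needed $T_0$ to be superpolynomial only to pay for storing $U$. In this section we count branchings alone, as is natural when evaluating a node is the expensive operation. This lets us handle much smaller trees and an infinite set $\cP$.

A \emph{dive} at $x\in\{0,1\}^n$ reveals, for every $\rho\in\cP$, the root-to-leaf path of $\tree_\rho$ that contains $x$, together with its bounds. It does so by partitioning $\cP$ according to this path, and parameters that behave identically share the work. A dive is a one-path version of the \textsc{Partition} routine of \citet{BSV20}, which partitions $\cP$ according to entire capped runs.

\begin{theorem}\label{thm:infinite}
Suppose the parameters in $\cP$ induce at most $k$ distinct trees on the instance $j$ and every dive costs at most $K$ branchings, where $k$ and $K$ are known. Let $\lambda=\lceil3\ln(4kn)\rceil$ and $M=\max\{\OPT(j),(10nK\lambda)^2\}$. There is an exact solver whose expected number of branchings is $O(\Phi(M))$. Its other computation may take time exponential in $n$.
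\end{theorem}

The proof, in Appendix~\ref{app:infinite}, replaces the sampled subtrees by dives at random points of $U$. For a finite set of $k$ configurations we may take $K=k(n+1)$, so the threshold is polynomial in $k$ and $n$.

In general, the number of distinct trees enters only through its logarithm. Consider linear combinations of $d$ path-wise scoring rules, with a common bound and fixed tie-breaking. There are at most $(2n)^n$ paths to internal nodes, and at each one the choice of variable is determined by the signs of at most $n^2$ linear forms in $\rho\in\mathbb{R}^d$. Since $N$ linear forms have at most $(2N+1)^d$ sign patterns, $\lambda=O(dn\log n)$.

The width of the best pocket plays no role. For example, suppose that each of $2^{n/2}$ nodes at one depth compares a scalar parameter with its own threshold, and no other decision depends on the parameter. There can be exponentially many trees and arbitrarily narrow pockets, yet $K=O(n)$. For other families $K$ can be exponential, and the bound weakens accordingly.

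\section{The factor is optimal, even with training}\label{sec:lower}
We prove lower bounds for a broader class of solvers than Section~\ref{sec:def} allows. All configurations share one bounding routine, and their branching rules are known to the solver. A \emph{query} applies the routine to an arbitrary subcube, which it either solves or bounds. Queries are the solver's only access to the instance. A branching amounts to two queries, so this model includes solvers that change rules at any node.

A \emph{learner} first makes training queries on as many independent instances from a distribution as it likes. It then acts as an exact solver on a fresh instance from the same distribution.

\begin{theorem}\label{thm:lower}
Let $a\ge2$ be a power of two, and consider either of the following settings.
\begin{enumerate}
\item $k=a$, $h\ge3$ is an integer, and the learner makes no training queries.
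\item $k\ge2$ satisfies $k\ge192a^4\ln k$, $h\ge a^3\ln k$ is an integer, and the learner makes at most $k\cdot\OPT/(768a^3\ln k)$ training queries.
\end{enumerate}
There are $k$ configurations and distributions $\Gamma_1,\dots,\Gamma_k$ with the following properties. All instances have the same values of $n$ and $\OPT$, with $\log\OPT=\Theta(h)$ and $n/\log\OPT=\Theta(a)$. For every learner there is a $g$ such that under $\Gamma_g$, with probability at least $1/2$, the learner makes at least $a\cdot\OPT/8$ queries on the fresh instance.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Every configuration but one has hidden traps, as in Example~\ref{ex:trap}, and the training budget is too small to find the exception. The main difficulty in Part 2 is that two flawed configurations might cover each other's traps. We use an error-correcting code to make each configuration expensive to use at all, and to make the traps of any fewer than $a$ configurations intersect.

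For large $h$ these instances have $\OPT\ge T_0$, so Theorem~\ref{thm:main} matches the lower bound up to a constant factor. Conversely, $O(k\cdot\OPT)$ training queries identify the optimal configuration in these families. For fixed $a$, training thus shows a threshold: below about $k\cdot\OPT/\log k$ it improves the worst-case factor by at most an absolute constant, and at about $k\cdot\OPT$ it removes the factor on these families.

\section{Comparison to prior research}\label{sec:comparison}
\paragraph{Racing configurations under caps.}
The methods of \citet{KLL17}, \citet{WGS18,WGS19}, and \citet{BSV20} apply to algorithms other than tree search and achieve a factor of $1+\epsilon$. They need training instances, and they bound only a capped expected loss. For general algorithms, no finite sample suffices to select a configuration with nearly optimal uncapped loss \citep{WGS19}. Interleaving all configurations gives an uncapped guarantee, but loses a factor of $k$, and a factor linear in $k$ is necessary for black boxes \citep{KMSY98}. For tree search we obtain the following.

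\begin{cor}
For every distribution $\Gamma$ over instances with $n$ variables, the expected number of branchings Algorithm~\ref{alg:main} makes on $j\sim\Gamma$ is $O(\sqrt n)\cdot\big(\min_{\rho\in\cP}\E_{j\sim\Gamma}[\ell(\rho,j)]+T_0\big)$.
\end{cor}

\begin{proof}
In Theorem~\ref{thm:main}, $n/\log M\le\sqrt n$, and $M\le\ell(\rho,j)+T_0$ for every $\rho$.
\end{proof}

\paragraph{Randomly sampling configurations.}
Suppose a $\gamma$ fraction of the parameters have loss $\tau$ and the rest have loss above $\tau/\gamma$. Then every restart strategy with random parameters pays $\Omega(\tau/\gamma)$ \citep{LSZ93}. The danger of small $\gamma$ is what leads \citet{BSV20} away from random sampling. For large trees, even exponentially small pockets can be exploited at a constant factor.

\begin{cor}
Fix $\beta,\zeta\in(0,1)$ and let $n$ be sufficiently large. Let $\tau\ge2^{\beta n}$, and suppose a random parameter satisfies $\ell(\rho,j)\le\tau$ with probability at least $\gamma\ge2^{-\beta^2n/13}$. Draw $\lceil\ln(1/\zeta)/\gamma\rceil$ independent parameters. With probability at least $1-\zeta$ over the draw, Algorithm~\ref{alg:main} applied to them makes $O(\tau/\beta)$ branchings in expectation.
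\end{cor}

\begin{proof}
With probability at least $1-\zeta$, some drawn parameter has loss at most $\tau$. Apply Corollary~\ref{cor:constant}.
\end{proof}

\paragraph{Selecting a configuration within one instance.}
\citet{K75} introduced tree size estimation by random paths, and the estimator in Appendix~\ref{app:infinite} is a truncated, importance-sampled form of his. \citet{S85} showed that constant-factor estimates need exponentially many probes in the worst case. \citet{LL98} and \citet{KSTW06} use such estimates for algorithm selection. \citet{PRS16} and \citet{WBN25} compare configurations on sampled subproblems under timeouts, which is the idea behind Step~\ref{step:test}. In database joins, \citet{WTKO23} switch between attribute orders while tracking the unprocessed region as a set of boxes, much as we track $U$. Our additions are the cut of each tree relative to $U$ and the restart from the roots, which together bound the number of rounds and the description of $U$. To our knowledge, no earlier method has a worst-case factor independent of $k$.

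\paragraph{Searching over all trees.}
The recursion of \citet{EH89} and \citet{BP96} competes with every tree of size $S$, in time $n^{O(\log S)}$. We compete only with the given configurations, but in time nearly linear in $\OPT$. \citet{Sh26} gives hardness results for finding empirically optimal branch-and-bound parameters. Our solver never has to identify an optimal parameter.

\section{Conclusion}
For path-wise tree search with sufficiently large trees, the worst-case price of not knowing the best configuration is $\Theta(n/\log\OPT)$ once there are at least that many configurations. This price can be achieved with no training data, and only training that is nearly exhaustive can lower it by more than a constant factor. We do not know whether the threshold $2^{O(\sqrt{n\log(kn)})}$ in Theorem~\ref{thm:main} is necessary. Theorem~\ref{thm:infinite} shows that any obstacle to making it polynomial must be computational. It is also open whether a similar guarantee holds for rules that share information between subtrees.

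\appendix

\section{Review of Chernoff bounds}
We use the following standard consequences of the multiplicative Chernoff bounds.

\begin{lemma}\label{lem:chernoff}
Let $Y$ be a sum of independent $[0,1]$-valued random variables and let $\lambda>0$. If $\E[Y]\le\lambda$, then $\Pr[Y\ge2\lambda]\le e^{-\lambda/3}$. If $\E[Y]\ge4\lambda$, then $\Pr[Y\le2\lambda]\le e^{-\lambda/2}$.
\end{lemma}

\section{Proof of Theorem~\ref{thm:infinite}}\label{app:infinite}
The solver makes attempts with $T=2^i(10nK\lambda)^2$ for $i=0,1,\dots$. As in Algorithm~\ref{alg:main}, an attempt starts with $U=\{0,1\}^n$ and $\theta=-\infty$, runs rounds until $U$ is empty, and ends with the check in Step~\ref{step:return}.

\paragraph{A round.} Let $A=\lceil\sqrt T\rceil$ and let $\mu$ be the uniform distribution on $U$. Call a node $v$ \emph{heavy} if $\mu(C_v)\ge1/(5AT)$, and \emph{light} otherwise.
\begin{enumerate}
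\item Draw $m=5nA\lambda$ independent points $x_1,\dots,x_m$ from $\mu$ and dive at each.
\item For each $\rho$ and each threshold $y$, define
\[\widehat G_\rho(y)=\frac1m\sum_{i=1}^m\ \sum_{v}\frac{\mathbf{1}\{x_i\in C_v\}}{\mu(C_v)},\]
where $v$ ranges over the heavy internal nodes of $\tree_\rho$ with $b(v)\ge y$. The dives determine these functions. Let $\theta_\rho$ be the largest real $y$ with $\widehat G_\rho(y)>2T$, or $-\infty$ if there is none. Choose $\hat\rho$ minimizing $\theta_\rho$.
\item Reveal the root of $\tree_{\hat\rho}$. Repeatedly branch on a heavy open node of largest bound, until none is left or $4T$ such branchings have been made. Replace $\theta$ by the maximum of $\theta$ and the bounds of the remaining heavy open nodes.
\item Keep in $U$ only the points that lie in the remaining light open nodes.
\end{enumerate}

\paragraph{Cost and correctness.} A round makes at most $mK+4T+1\le10nK\lambda\sqrt T+5T\le6T$ branchings. It leaves at most $4T+1\le5T$ open nodes, so the light ones have total mass less than $1/A\le T^{-1/2}$. An attempt therefore has at most $\lceil2n/\log T\rceil\le n$ rounds. Every point removed from $U$ lies in a revealed leaf or in a node of bound at most $\theta$. So $\hat f\le f^*\le\max\{\hat f,\theta\}$, and both claims of Lemma~\ref{lem:correct} hold.

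\paragraph{Probability of success.} Suppose $T\ge\OPT(j)$, and condition on everything before a given round. Let $G_\rho$ be the number of heavy critical nodes of $\tree_\rho$. Then $\E[\widehat G_\rho(f^*)]=G_\rho$. A path has at most $n$ internal nodes, so each inner sum in $\widehat G_\rho$ is at most $5nAT$. Hence
\[Y_\rho=\frac{m\,\widehat G_\rho(f^*)}{5nAT}=\frac{\lambda\,\widehat G_\rho(f^*)}{T}\]
is a sum of independent $[0,1]$-valued variables with mean $\lambda G_\rho/T$. Since $\widehat G_\rho$ is nonincreasing, $\theta_\rho$ is harmless if and only if $Y_\rho\le2\lambda$.

An optimal parameter has $G_{\rho^*}\le T$, and $Y_\rho$ depends on $\rho$ only through $\tree_\rho$. We apply Lemma~\ref{lem:chernoff} to each of the at most $k$ distinct trees, exactly as in Lemma~\ref{lem:success}. This gives $G_{\hat\rho}\le4T$ except with probability $1/(4n)$. The parent of a heavy critical node is heavy and critical. So when $G_{\hat\rho}\le4T$, the third step branches on all heavy critical nodes, and $\theta$ stays harmless. The attempt thus returns with probability at least $3/4$. Summing over attempts as in Theorem~\ref{thm:main} completes the proof. \qed

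\section{Proofs of the lower bounds}\label{app:lower}
\subsection{Hidden traps}

\begin{lemma}\label{lem:guess}
Let $\pi_1,\pi_2,\dots$ be independent and uniform on a set of size $H\ge2$. A procedure adaptively asks questions of the form ``is $\pi_i=\xi$?'' and receives at most $W$ negative answers. The expected number of indices $i$ for which it receives a positive answer is at most $4W/H$.
\end{lemma}

\begin{proof}
Fix $i$, and condition on the procedure's coins and on all other secrets. As long as the answers about $\pi_i$ are negative, the procedure tries a fixed sequence of $c\le H$ distinct values. It finds $\pi_i$ with probability $c/H$. The expected number of negative answers about $\pi_i$ is at least
\[\sum_{t=1}^c\frac{H-t}{H}\ge\frac{c(H-1)}{2H}\ge\frac c4.\]
So the probability of finding $\pi_i$ is at most $4/H$ times this expectation. Remove the conditioning and sum over $i$.
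\end{proof}

To verify Example~\ref{ex:trap}, run the procedure with a hidden subtree in all $k$ trees. It reveals at most $k2^h/16$ nodes at depth $h$, so it finds at most $k/4$ hidden subtrees in expectation. Deleting the hidden subtree of a uniformly random tree $g$ therefore changes the run with probability at most $1/4$. The unchanged run outputs $g$ with probability $1/k$.

\medskip
Both parts of Theorem~\ref{thm:lower} use the following framework. We set $f\equiv-\infty$ and declare certain subcubes \emph{dead}. The bounding routine answers ``infeasible'' if the query is contained in a dead subcube, and otherwise returns the bound $1$.

Some dead subcubes are \emph{public} and are the same in all instances. In addition there are fixed \emph{groups} of $H$ subcubes, each owned by one of the $k$ configurations. In every instance, each group has one \emph{trap}, chosen independently and uniformly from the group. In a \emph{null} instance, the dead subcubes are the public ones and all group subcubes other than the traps. Under $\Gamma_g$, the traps owned by $g$ are dead as well.

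\begin{lemma}\label{lem:traps}
Suppose that in every null instance, covering $\{0,1\}^n$ requires at least $N$ dead subcubes. Suppose also that $W+N\le kH/8$. For every learner with at most $W$ training queries, there is a $g$ such that under $\Gamma_g$, with probability at least $1/2$, it makes at least $N$ queries on the fresh instance.
\end{lemma}

\begin{proof}
First, when an exact solver reports infeasibility, the queries answered ``infeasible'' almost surely cover the cube. To see this, fix a point $x$ and change the instance so that $f(x)=0$. Let a query that contains $x$ and lies in a dead subcube now return the solution $x$, and leave all other answers unchanged. This is a valid instance. A run that leaves $x$ uncovered occurs with the same probability on this instance, where its answer is wrong. So such runs have probability zero.

Now run the learner on null instances, allowing at most $W$ training queries and at most $N$ queries on the fresh instance. To answer a query that lies in no public dead subcube, go through the group subcubes containing it and ask whether each is a trap. At the first negative answer, stop and reply ``infeasible.'' If there is no negative answer, return the bound $1$. Each query uses at most one negative answer. By Lemma~\ref{lem:guess}, the expected number of traps found is at most $4(W+N)/H\le k/2$. So for some $g$, with probability at least $1/2$, no trap owned by $g$ is found.

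Couple this run with the run under $\Gamma_g$, using the same traps and coins. When no trap of $g$ is found, the two runs receive the same answers, and every query answered ``infeasible'' lies in a dead subcube of the null instance. Fewer than $N$ such queries cannot cover the cube. So the run under $\Gamma_g$ makes at least $N$ queries on the fresh instance.
\end{proof}

Below, $H=2^h$. A configuration \emph{reads} a block of variables by branching on them in order.

\subsection{Proof of Theorem~\ref{thm:lower}, Part 1}
Take blocks $x_1,\dots,x_a$ of $h$ variables each, and a padding block $p$ of $h+\log a$ variables. The public dead subcubes are $\{p=\xi\}$, for all $\xi$. Configuration $i$ owns one group, consisting of the subcubes $\{x_i=\xi\}$. It reads $x_i$ and then $p$.

Under $\Gamma_g$ we have $\OPT=H-1$, and $n=(a+1)h+\log a=\Theta(a\log\OPT)$. In a null instance, a point at which every $x_i$ takes its trap value is covered only by a padding subcube. A cover therefore needs all $aH$ padding subcubes. Apply Lemma~\ref{lem:traps} with $k=a$, $W=0$, and $N=aH/8$. \qed

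\subsection{Proof of Theorem~\ref{thm:lower}, Part 2}
\paragraph{A code.} Let $m$ be a power of two with $12a^2\ln k\le m<24a^2\ln k$, and let $\Sigma$ be an alphabet of size $2a^2$. Two independent uniform words in $\Sigma^m$ agree in $m/(2a^2)$ positions in expectation. By Lemma~\ref{lem:chernoff}, they agree in at least $m/a^2$ positions with probability at most $e^{-m/(6a^2)}\le k^{-2}$. By a union bound, there are words $w_1,\dots,w_k$ of which every two agree in fewer than $m/a^2$ positions. Since $\binom a2m/a^2<m/2$, we obtain:
\begin{equation}\label{eq:code}
\text{any $a$ or fewer of these words are pairwise distinct in more than $m/2$ positions.}
\end{equation}

\paragraph{Variables.} We use the following variables, encoded in binary:
\begin{itemize}
\item a bit $z_{u,\sigma}$ for each $u\in[m]$ and $\sigma\in\Sigma$;
\item an index $q\in[m]$, and a selector $y_\sigma\in[a]$ for each $\sigma\in\Sigma$;
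\item a block $x_0$ with $aH$ values, and blocks $x_1,\dots,x_a$ with $H$ values each;
\item a padding block $p$ with $aL$ values, where $L=2maH$.
\end{itemize}
In total, $n=(a+2)h+O(a^4\ln k)=\Theta(ah)$. Let $Z_i=\{z_{u,w_i[u]}:u\in[m]\}$.

\paragraph{Dead subcubes.} The public dead subcubes are all \emph{padding subcubes} $\{p=\xi\}$ and all \emph{toll subcubes} $\{z_{u,\sigma}=0,\ x_0=\xi\}$. For each $u\in[m]$ and $t\in[a]$, configuration $i$ owns the group of $H$ subcubes
\[\{\text{every bit of }Z_i\text{ is }1,\quad q=u,\quad y_{w_i[u]}=t,\quad x_t=\xi\},\]
indexed by $\xi$. We write $\pi_{i,u,t}$ for the value of $\xi$ at its trap.

\paragraph{Configurations.} Configuration $i$ reads the bits of $Z_i$ one at a time. At the first zero it reads $x_0$, which brings it into a toll subcube. If all the bits are one, it reads the index $q$, then the selector $t=y_{w_i[q]}$, then the block $x_t$, and finally the padding.

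No set $Z_i$ contains another, so a node of one configuration's tree never lies in a group subcube of another configuration. Under $\Gamma_g$, the tree of $g$ has $maH$ leaves in toll subcubes and $maH$ leaves in its own groups. Every other tree has the same shape but continues below its traps. Hence $\OPT=L-1$ and $\log\OPT=\Theta(h)$.

\paragraph{Covering a null instance.} Let $N=aL/4=a^2mH/2$, and let $\mathcal C$ be a family of fewer than $N$ dead subcubes of a null instance. We construct a point outside all of them.

The block $x_0$ has $aH$ values, so some value $\xi_0$ is used by fewer than $N/(aH)=am/2$ toll subcubes in $\mathcal C$. Let $Z$ be the set of bits that these subcubes fix to zero. Set $x_0=\xi_0$, set the bits of $Z$ to one, and set all other $z$-bits to zero. This avoids every toll subcube in $\mathcal C$.

Let $J=\{i:Z_i\subseteq Z\}$. We have already avoided the groups of every $i\notin J$. By~\eqref{eq:code}, the union of any $a$ of the sets $Z_i$ has more than $am/2>|Z|$ elements, so $|J|<a$. By~\eqref{eq:code} again, there is a position $u$ at which the symbols $w_i[u]$, for $i\in J$, are distinct. Set $q=u$. Give the selectors $y_{w_i[u]}$, for $i\in J$, distinct values $t_i\in[a]$, and set $x_{t_i}=\pi_{i,u,t_i}$. For each $i\in J$, the only subcube owned by $i$ that contains the point is now a trap, which is not dead.

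Finally, $p$ has $aL>N$ values, so we can give it a value that no padding subcube in $\mathcal C$ uses. With the remaining variables set arbitrarily, the point is uncovered. Thus every cover has at least $N$ subcubes.

\paragraph{Conclusion.} The assumption on $k$ gives $k\ge8a^2m$, so $N\le kH/16$. The number of training queries is at most
\[\frac{k\cdot\OPT}{768a^3\ln k}\le\frac{2kmaH}{768a^3\ln k}\le\frac{kH}{16}.\]
Lemma~\ref{lem:traps} now shows that for some $g$, with probability at least $1/2$, the learner makes at least $N\ge a\cdot\OPT/4$ queries on the fresh instance. \qed

\end{document}
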